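\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}

\title{Approximate message passing from random initialization:\\
a short proof for $\mathbb{Z}_2$ synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Fan and Wei proved that, in $\mathbb{Z}_2$ synchronization, randomly initialized approximate
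message passing (AMP) finds the signal within $O(\frac{\log n}{\lambda-1})$ iterations and then
follows state evolution for a number of iterations of order $n(\lambda-1)^5/\log^2 n$. We give a
short, self-contained proof of their theorem, with the same error rates, time horizon and failure
probability. The main new ingredient is a norm in which the non-Gaussian part of the iterate
contracts as a consequence of the concavity of the state evolution map. One recursion then controls
the entire trajectory. The proof uses no numerical verification and applies to every bounded range
of the signal strength $\lambda$.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

In the spiked Wigner model one seeks a unit vector $v^\star\in\R^n$ after observing
\begin{equation}\label{eq:model}
M=\lambda v^\star v^{\star\top}+W .
\end{equation}
Here $W$ is a GOE matrix: it is symmetric, with independent entries $W_{ij}\sim\cN(0,\frac1n)$ for
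$i<j$ and $W_{ii}\sim\cN(0,\frac2n)$. Approximate message passing (AMP) \citep{DMM09} is a standard
way to exploit a prior on $v^\star$. For a fixed number of iterations and $n\to\infty$, its behavior
is described by a scalar recursion called state evolution \citep{Bol14,BM11,MV21}.

A random starting point has correlation of order $n^{-1/2}$ with $v^\star$, and at least order
$\log n$ iterations pass before the signal becomes visible. This is out of reach of the
general-purpose finite-sample bounds of \citet{RV18} and \citet{Ree25}. \citet{LW22} obtained
polynomially long horizons from an informative start. Building on that work, \citet{LFW23} analyzed
the whole trajectory from a random start in $\mathbb{Z}_2$ synchronization. More recently,
\citet{CSX26} carried out a related program for phase retrieval.

\subsection{This paper: a direct analysis for $\mathbb{Z}_2$ synchronization}

We consider \eqref{eq:model} with the $v_i^\star$ independent and uniform on $\{\pm n^{-1/2}\}$. For
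this prior, nontrivial estimation is possible precisely when $\lambda>1$ \citep{DAM17}.

\paragraph{The AMP algorithm.}
Write $\av{x}=\frac1n\sum_i x_i$. The iteration studied by \citet{LFW23} is
\begin{equation}\label{eq:amp}
\begin{gathered}
x_{t+1}=M\eta_t(x_t)-\av{\eta_t'(x_t)}\,\eta_{t-1}(x_{t-1}),\qquad
\eta_t(x)=\gamma_t\tanh(\pi_t x),\qquad t\ge1,\\
\pi_t=\sqrt{\max\{n(\|x_t\|_2^2-1),1\}},\qquad \gamma_t=\|\tanh(\pi_tx_t)\|_2^{-1}.
\end{gathered}
\end{equation}

\paragraph{Random initialization.}
The iteration is started from
\begin{equation}\label{eq:init}
x_1\sim\cN\big(0,\tfrac1nI_n\big)\ \text{ independent of }(v^\star,W),\qquad \eta_0(x_0)=0 .
\end{equation}
The only proof we know of that this algorithm succeeds is the original one. It imports a master
theorem and several model-specific estimates from \citet{LW22}, bounds a contraction factor
separately in three regimes, and relies on a scalar inequality that is checked numerically for
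$\lambda\le1.2$ \citep[Section~3.2.1, Appendices~A.3 and~A.9]{LFW23}. We therefore ask:
\begin{center}
\emph{Can a single stability estimate, proved from scratch, account for the whole trajectory?}
\end{center}

\subsection{Main contributions and technical ideas}

We show that it can. Apart from elementary facts about Gaussian vectors, the proof quotes only two
tail bounds, one for sums of independent variables and one for the norm of a Gaussian matrix. Three
ideas make it short.
\begin{itemize}
\item \emph{A better norm for the residual.} Each iterate is a signal term, plus a Gaussian term,
plus a residual. The Euclidean norm of the residual grows at each step by a factor of at most about
$(\E\eta'^2+\E\eta''^2)^{1/2}$, in units where the entries have order one. This is the quantity
$\kappa_t$ of \citet{LW22}, and comparing it with $1$ is delicate. We observe that the term
$\E\eta''^2$ enters only through overlaps with past iterates, and that these overlaps contract on
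their own. Giving them extra weight in the norm removes this term (Lemma~\ref{lem:contract}). What
remains is $\E\eta'^2<1$, which follows from concavity.
\item \emph{No case distinctions for the denoiser.} The function $\tanh(px)/p$ is smooth in $p^2$,
including at $p=0$. One set of estimates (Lemma~\ref{lem:step}) therefore covers vanishing and
macroscopic signals alike.
\item \emph{A telescoping Gram matrix.} While the signal is weak, the inner product of two denoised
iterates is almost unchanged by a time shift. This gives their near-orthogonality in a few lines
(Lemma~\ref{lem:linear}).
\end{itemize}

The remaining ingredients are borrowed, and we reprove them. Gaussian conditioning is due to
\citet{Bol14} and \citet{BM11}. The decomposition of the iterates, and the plan of bounding the
residual recursively through uniform concentration, come from \citet{LW22}. We construct the Gaussian
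vectors as in \citet{Ree25}. The three phases of the trajectory, and the escape argument through
near-orthogonality, a noisy linear recursion and blockwise anti-concentration, come from
\citet{LFW23}. Concavity of the state evolution map is due to \citet{DAM17}. The condition
$\E\eta'^2<1$ is the de Almeida--Thouless condition used by \citet{Bol14}. A version of it also
drives the second-order error analysis of \citet{CSX26}, which reaches $n^{1/3}/\mathrm{polylog}(n)$
iterations in phase retrieval. Finally, reweighting a norm to suppress the off-diagonal part of a
triangular system is a standard device of matrix analysis.

\subsection{Notation}

Scalar functions, products and powers act on vectors entrywise. We write $\one$ for the all-one
vector, $x_+=\max\{x,0\}$, and $\varphi$ for the standard Gaussian measure on $\R$. All constants,
including those in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on the numbers $c_0$ and
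$\Lambda$ in Theorem~\ref{thm:main}. Terms $o(\cdot)$ refer to $n\to\infty$ and are uniform in
$\lambda$ and $t$. We assume that $n$ exceeds a large constant, since otherwise the probability bound
in the theorem is vacuous.

\section{Main results}

Define the signal coefficients and the crossing time by
\[
\alpha_1=0,\qquad \alpha_{t+1}=\lambda v^{\star\top}\eta_t(x_t),\qquad
\varsigma=\min\Big\{t:\ |\alpha_t|\ge\tfrac12\sqrt{\lambda^2-1}\Big\}.
\]
State evolution, started at time $\varsigma$, is the sequence
\[
\alpha^\star_\varsigma=|\alpha_\varsigma|,\qquad
\alpha^\star_{t+1}=\lambda\sqrt{h(\alpha_t^{\star2})},\qquad\text{where }
h(\tau)=\int\tanh(\tau+\sqrt\tau\,x)\,\varphi(\mathrm dx).
\]

\begin{theorem}\label{thm:main}
Fix $c_0>0$ and $\Lambda>1$, and let $1+c_0n^{-1/9}\log n\le\lambda\le\Lambda$. Run \eqref{eq:amp}
from \eqref{eq:init}, and put $t_{\max}=cn(\lambda-1)^5/\log^2n$ for a sufficiently small constant
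$c>0$. On an extension of the probability space there are i.i.d.\ vectors
$\phi_k\sim\cN(0,\frac1nI_n)$ such that the following hold with probability $1-O(n^{-10})$.
\begin{itemize}
\item \textbf{(Decomposition and error bound)} For all $1\le t\le t_{\max}$,
\[
x_{t+1}=\alpha_{t+1}v^\star+\sum_{k=1}^t\beta_t^k\phi_k+\xi_t,
\]
where $\|(\beta_t^1,\dots,\beta_t^t)\|_2=\|\eta_t(x_t)\|_2=1$ and
\begin{equation}\label{eq:main-xi}
\|\xi_t\|_2\lesssim\sqrt{\frac{t\log n}{n(\lambda-1)^2}}+\sqrt{\frac{\log^4n}{n(\lambda-1)^3}} .
\end{equation}
\item \textbf{(Crossing time)} We have
\begin{equation}\label{eq:main-cross}
\varsigma=O\Big(\frac{\log n}{\lambda-1}\Big).
\end{equation}
\item \textbf{(Non-asymptotic state evolution)} For all $\varsigma\le t\le t_{\max}$,
\begin{equation}\label{eq:main-se}
\alpha_t^2=\Bigg(1+O\Bigg(\sqrt{\frac{\big(t+\frac{\log^3n}{\lambda-1}\big)\log n}
{n(\lambda-1)^5}}\Bigg)\Bigg)\alpha_t^{\star2}.
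\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}[Range of $\lambda$]
The case $\Lambda=1.2$ is Theorem~1 of \citet{LFW23}. They remark that this cutoff is inessential,
and the proof below does treat every fixed $\Lambda$ in the same way.
\end{remark}

\begin{remark}[The sign of $\alpha_t$]
\citet{LFW23} display the definition of $\varsigma$ without the absolute value, but their proof works
with $|\alpha_t|$. This is the only possible reading. Replacing $v^\star$ by $-v^\star$ preserves the
iterates and negates every $\alpha_t$, and \eqref{eq:alpha} below shows that the sign of $\alpha_t$
does not change between $\varsigma$ and $t_{\max}$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Preliminaries}\label{sec:prelim}

This subsection sets up the objects of the proof and states four auxiliary lemmas, all proved in
Appendix~\ref{sec:app}.

\paragraph{Normalization.}
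Condition on $v^\star$ and let $D=\mathrm{diag}(\sqrt n\,v^\star)$. Replace $W$ by $DWD$, which has
the same law, and every vector $x\in\R^n$ by $\sqrt n\,Dx$. The signal becomes $\one$ and
$x_1\sim\cN(0,I_n)$. From now on we use these units, together with
\[
\av{x,y}=\frac1n\sum_{i=1}^nx_iy_i,\qquad \|x\|=\av{x,x}^{1/2}.
\]
Thus $\|\cdot\|$ equals the Euclidean norm in the original units. Let $f_p(x)=\tanh(px)/p$ and
$f_0(x)=x$. As $\tanh$ is odd, \eqref{eq:amp} becomes
\begin{equation}\label{eq:amp2}
\begin{gathered}
x_{t+1}=\alpha_{t+1}\one+Wm_t-\av{\eta_t'(x_t)}m_{t-1},\qquad m_t=\eta_t(x_t),\qquad
\alpha_{t+1}=\lambda\av{m_t},\qquad m_0=0,\\
\eta_t=f_{p_t}/\sigma_t,\qquad p_t=\sqrt{\max\{\|x_t\|^2-1,\ 1/n\}},\qquad
\sigma_t=\|f_{p_t}(x_t)\| .
\end{gathered}
\end{equation}
In particular $\|m_t\|=1$ and $|\alpha_t|\le\lambda$ for $t\ge1$.\footnote{If $x_t=0$, set
$\eta_t\equiv1$. This does not occur up to time $t_{\max}$ on the event that we construct.}

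\paragraph{The scalar map and the relevant scales.}
We read $h(\tau)/\tau$ as $1$ when $\tau=0$.

\begin{lemma}\label{lem:h}
For $\tau\ge0$ and $V\sim\cN(\tau,\tau)$, we have $h(\tau)=\E\tanh^2V$ and $h'(\tau)=\E\sech^4V$.
Moreover,
\[
\frac1{1+\tau}\le\frac{h(\tau)}\tau\le1\qquad\text{and}\qquad
0<\frac{\tau h'(\tau)}{h(\tau)}\le\frac1{1+\tau/4}.
\]
\end{lemma}

Put
\[
\delta=\lambda-1,\qquad L=\log n,\qquad \eps_t=\sqrt{tL/n},\qquad
a=\tfrac12\sqrt{\lambda^2-1}\ \ge\sqrt{\delta/2}.
\]
Since $\lambda^2/(1+a^2)=1+3(\lambda^2-1)/(\lambda^2+3)$, there is a constant $c_\ast\in(0,1)$ with
\begin{equation}\label{eq:growth}
\lambda\sqrt{h(x^2)}\ \ge\ \frac{\lambda x}{\sqrt{1+x^2}}\ \ge\ (1+2c_\ast\delta)\min\{x,a\}
\qquad\text{for all }x\ge0 .
\end{equation}
The early part of the trajectory is described by a block length, a horizon and an error level:
\[
\ell=\Big\lceil\frac{L}{\log(1+c_\ast\delta)}\Big\rceil,\qquad T=203\,\ell,\qquad
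\zeta=T\eps_T\asymp\sqrt{\frac{L^4}{n\delta^3}} .
\]
Note that $\lambda^\ell\ge(1+c_\ast\delta)^\ell\ge n$ and $T\asymp L/\delta\lesssim n^{1/9}$. Hence
\begin{equation}\label{eq:small}
L\lesssim T,\qquad 1/\delta=o(T),\qquad
T^{5/2}\zeta=T^4\sqrt{L/n}\lesssim n^{-1/18}\sqrt L=o(n^{-1/20}).
\end{equation}

\paragraph{Gaussian decomposition.}
Apply Gram--Schmidt to $m_1,\dots,m_n$ to obtain $z_1,\dots,z_n$, orthonormal for
$\av{\cdot,\cdot}$. If $m_t$ lies in the span of $z_1,\dots,z_{t-1}$, use in its place the first
coordinate vector that does not. Let $P_t$ be the orthogonal projection onto the span of
$z_1,\dots,z_t$. With $W'$ an independent copy of $W$, define $\phi_0=x_1$ and
\begin{equation}\label{eq:phi}
\phi_k=(I-P_k)Wz_k+\tfrac12\big(\av{z_k,Wz_k}+W'_{kk}\big)z_k+\sum_{j<k}W'_{jk}z_j,\qquad 1\le k\le n.
\end{equation}
Let $\cF_t$ be generated by $x_1$, $(Wz_k)_{k\le t}$ and the block $W'_{[t]}=(W'_{jk})_{j,k\le t}$,
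and let $\cF_{-1}$ be trivial.

Coefficient vectors $\mu=(\mu^0,\dots,\mu^n)$ carry the ordinary dot product and length $|\mu|$, and
have standard basis $e_0,\dots,e_n$. Write $\Phi\mu=\sum_k\mu^k\phi_k$, and for $t\ge1$ set
\begin{equation}\label{eq:decomp}
\beta_0=e_0,\qquad \beta_t=\sum_{k=1}^t\av{m_t,z_k}e_k,\qquad
y_t=\alpha_t\one+\Phi\beta_{t-1},\qquad \xi_{t-1}=x_t-y_t .
\end{equation}
This is the decomposition in the theorem. We have $\xi_0=0$, $|\beta_t|=1$, and
$\beta_s\cdot\beta_t=\av{m_s,m_t}$ for $s,t\ge1$.

\begin{lemma}\label{lem:couple}
Each $\phi_t$ is $\cF_t$-measurable, independent of $\cF_{t-1}$, and distributed as $\cN(0,I_n)$. Each
$\alpha_t$ is $\cF_{t-2}$-measurable. For $t\ge1$ we have $P_t\xi_t=\xi_t$, and for every $u\in\R^n$,
\begin{equation}\label{eq:xi}
\av{u,\xi_t}=\av{\Phi\mu,m_t}-\av{u,m_{t-1}}\av{\eta_t'(x_t)}-\sum_{j,k=1}^t\mu^jW'_{jk}\beta_t^k,
\qquad\text{where }\mu=\sum_{k=1}^t\av{u,z_k}e_k .
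\end{equation}
\end{lemma}

\paragraph{Concentration results.}
Let $G=(G_0,\dots,G_n)$ be a further independent standard Gaussian vector. In expressions involving
$G$, the symbols $\E$ and $\|\cdot\|_{L^2}$ integrate over $G$ only. The scalar counterpart of
$\Phi\mu$ is $\mu\cdot G$, and that of $y_t$ is
\[
Y_t=\alpha_t+\beta_{t-1}\cdot G\sim\cN(\alpha_t,1).
\]

\begin{lemma}\label{lem:conc}
Let $F(\theta,w)$ be a $C^1$ function of $\theta\in[-2\Lambda,2\Lambda]^5$ and $w\in\R^3$, possibly
depending on $n$. Suppose that $|F|\le B(1+|w|)^d$ and $|\nabla F|\le B(1+|w|)^B$ for constants $B$
and $d\ge2$. With probability $1-O(n^{-11})$,
\[
\big|\av{F(\theta,\Phi\mu_1,\Phi\mu_2,\Phi\mu_3)}
-\E F(\theta,\mu_1\cdot G,\mu_2\cdot G,\mu_3\cdot G)\big|\lesssim\eps_t+(tL)^{d/2}/n
\]
for all $1\le t\le n$, all $\theta$, and all $\mu_1,\mu_2,\mu_3$ in the unit ball of
$\mathrm{span}\{e_0,\dots,e_t\}$.
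\end{lemma}

We use this lemma for a fixed list of functions. Write $\theta=(\alpha,\tilde\alpha,p,\tilde p,\rho)$,
$y=\alpha+w_1$, $\tilde y=\tilde\alpha+w_2$ and $Q=w_3f_p'(y)-\rho f_p''(y)$. With $d=2$ we take
\[
y,\quad y\tilde y,\quad f_p(y),\quad f_p(y)^2,\quad w_3f_p(y)-\rho f_p'(y),\quad Q^2,\quad
Qf_{\tilde p}(\tilde y),\quad (|w_3|-\sqrt L)_+^2 .
\]
For these the error is $O(\eps_t)$ whenever $t\le n/L$. With $d=6$ we take $y^6$ and
$q_p(y):=\int_0^yf_p(s)^2\,\mathrm ds$. For these the error is $O(\eps_T+L^2\zeta^2)=O(\zeta)$ whenever
$t\le T$. The growth conditions follow from the formula $f_p(x)=\int_0^x\sech^2(ps)\,\mathrm ds$.

Let $\cE$ be the event that all these estimates hold and that
$\|W'_{[t]}\|_{\mathrm{op}}\lesssim\eps_t$ for all $t\le n$. For each $t$ and $s>0$ we have
$\|W'_{[t]}\|_{\mathrm{op}}\le C\sqrt{(t+s)/n}$ with probability at least $1-4e^{-s}$
\citep[Corollary~4.4.8]{Ver18}. Taking $s=12L$ gives $\mathbb P(\cE)=1-O(n^{-11})$. Because the
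estimates are uniform, on $\cE$ they apply to parameters and coefficients that depend on the data.

\paragraph{Properties of $\eta_t$ and $\alpha_t$.}
Define the accumulated error
\[
\Delta_t=\eps_t+\max_{s<t}\|\xi_s\|,
\]
and call $t\ge1$ \emph{admissible} if $t\le n/L$ and $\Delta_t\le L^{-1/4}$. If $t$ is admissible,
then so are all earlier times.

\begin{lemma}\label{lem:step}
There are constants $0<c_1\le1/(4\Lambda^2)$ and $C_1\ge1$ such that, on $\cE$ and for admissible
$t$, the first three derivatives of $\eta_t$ are uniformly $O(1)$ and
\begin{subequations}
\begin{gather}
p_t^2=\alpha_t^2+O(\Delta_t),\qquad
\sigma_t^2=h(\alpha_t^2)/\alpha_t^2+O(\Delta_t)\asymp1,\label{eq:p}\\
\alpha_{t+1}=\lambda\sgn(\alpha_t)\sqrt{h(\alpha_t^2)}+O(\Delta_t),\label{eq:alpha}\\
\|\eta_t'(Y_t)\|_{L^2}\le1-2c_1\alpha_t^2+O(\Delta_t),\qquad
\|\eta_t''(Y_t)\|_{L^2}\le C_1\alpha_t^2+O(\Delta_t).\label{eq:at}
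\end{gather}
\end{subequations}
\end{lemma}

\subsection{Analysis of the AMP dynamics}

The argument has four steps.
\begin{itemize}
\item Section~\ref{sec:xi} proves a recursion for the residual that is valid at all admissible times.
It implies that, on $\cE$,
\begin{equation}\label{eq:early}
\|\xi_t\|\lesssim\zeta\quad\text{and}\quad\Delta_t\lesssim\zeta\qquad\text{for all }t\le T.
\end{equation}
\item Section~\ref{sec:cross} shows that $\mathbb P(\cE\cap\{\varsigma>T\})\le n^{-10}$.
\item Section~\ref{sec:late} uses the same recursion to prove \eqref{eq:main-xi} on
$\cE\cap\{\varsigma\le T\}$.
\item Section~\ref{sec:se} proves \eqref{eq:main-se} on that event.
\end{itemize}

\subsubsection{Controlling $\xi_t$ in a weighted norm (Proof of Claim~\eqref{eq:early})}
\label{sec:xi}

Let $K=C_1/c_1$. We equip test vectors with a norm that penalizes overlap with past iterates, and
measure the residual in the dual norm:
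\[
N_t(u)=\|u\|+K\max_{0\le s\le t}|\av{u,m_s}|,\qquad r_t=\sup_{N_t(u)\le1}\av{u,\xi_t}.
\]
Since $\|u\|\le N_t(u)\le(1+K)\|u\|$, we have $r_t\le\|\xi_t\|\le(1+K)r_t$. Also $r_0=0$.

\begin{lemma}\label{lem:contract}
There is a constant $C_2$ such that, on $\cE$ and for admissible $t$,
\begin{equation}\label{eq:rec}
r_t\le\Big(1-c_1\alpha_t^2+C_2\big(\sqrt{\eps_t}+\sqrt L\,\Delta_t\big)\Big)r_{t-1}+C_2\eps_t .
\end{equation}
\end{lemma}

\begin{proof}
Fix $u$ with $N_t(u)\le1$. We will find a test vector $\tilde u$ with
$\av{u,\xi_t}\approx\av{\tilde u,\xi_{t-1}}$ and then bound $N_{t-1}(\tilde u)$. Take $\mu$ as in
\eqref{eq:xi}, and put $w=\Phi\mu$ and $\rho=\av{u,m_{t-1}}$. Then
\[
|\mu|\le\|u\|\le1,\qquad |\rho|\le1/K\le1,\qquad
\mu\cdot\beta_{s-1}=\av{u,m_{s-1}}\quad(1\le s\le t),
\]
where both sides of the last identity vanish for $s=1$. In particular $\mu\cdot\beta_{t-1}=\rho$.
Gaussian integration by parts therefore gives, for smooth $\psi$ and $H$ with polynomially bounded
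derivatives,
\begin{equation}\label{eq:ibp}
\E\Big[\big((\mu\cdot G)\psi(Y_t)-\rho\,\psi'(Y_t)\big)H(G)\Big]
=\E\big[\psi(Y_t)\;\mu\cdot\nabla H(G)\big].
\end{equation}

\emph{Step 1: moving the test vector one step back.} By \eqref{eq:xi},
\[
\av{u,\xi_t}=\av{w\,\eta_t(x_t)-\rho\,\eta_t'(x_t)}+O(\eps_t).
\]
Substitute $x_t=y_t+\xi_{t-1}$ and expand each coordinate around $y_t$. The zeroth-order term is
$O(\eps_t)$ on $\cE$, because its Gaussian counterpart vanishes by \eqref{eq:ibp} with $H=1$. The
first-order term is $\av{\tilde u,\xi_{t-1}}$, where
\[
\tilde u=w\,\eta_t'(y_t)-\rho\,\eta_t''(y_t).
\]
As $\eta_t',\eta_t'',\eta_t'''$ are bounded, the remainder is entrywise at most a constant times
\[
(1+|w|)\min\{|\xi_{t-1}|,\xi_{t-1}^2\}\le(1+\sqrt L)\,\xi_{t-1}^2+(|w|-\sqrt L)_+|\xi_{t-1}| .
\]
Moreover $\E(|G_0|-\sqrt L)_+^2\le e^{-L/2}\le\eps_t$, so $\|(|w|-\sqrt L)_+\|^2\lesssim\eps_t$ on
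$\cE$. By Cauchy--Schwarz and the definition of $r_{t-1}$,
\begin{equation}\label{eq:pull}
\av{u,\xi_t}\le\Big(N_{t-1}(\tilde u)+O\big(\sqrt{\eps_t}+\sqrt L\,\Delta_t\big)\Big)r_{t-1}+O(\eps_t).
\end{equation}

\emph{Step 2: the norm of the new test vector.} The Gaussian counterpart of $\tilde u$ is
$U=(\mu\cdot G)\eta_t'(Y_t)-\rho\,\eta_t''(Y_t)$, and
\[
\mu\cdot\nabla U=|\mu|^2\eta_t'(Y_t)+\rho\big((\mu\cdot G)\eta_t''(Y_t)-\rho\,\eta_t'''(Y_t)\big).
\]
Applying \eqref{eq:ibp} with $(\psi,H)=(\eta_t',U)$ and then with $(\eta_t'',\eta_t'(Y_t))$ gives the
first identity below, an instance of the Skorokhod isometry. Applying it with
$(\eta_t',\eta_s(Y_s))$ gives the second:
\begin{equation}\label{eq:two}
\E U^2=|\mu|^2\,\E\eta_t'(Y_t)^2+\rho^2\,\E\eta_t''(Y_t)^2,\qquad
\E[U\eta_s(Y_s)]=\av{u,m_{s-1}}\,\E[\eta_t'(Y_t)\eta_s'(Y_s)] .
\end{equation}
On $\cE$, for $1\le s<t$, these expectations are within $O(\eps_t)$ of $\|\tilde u\|^2$ and
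$\av{\tilde u,\eta_s(y_s)}$ respectively. Also $\|m_s-\eta_s(y_s)\|\lesssim\|\xi_{s-1}\|\le\Delta_t$.
With $\kappa=1-2c_1\alpha_t^2\in[\frac12,1]$, the bounds \eqref{eq:at} and Cauchy--Schwarz now yield
\begin{align*}
\|\tilde u\|&\le\kappa\|u\|+C_1\alpha_t^2|\rho|+O(\sqrt{\eps_t}+\Delta_t),\\
|\av{\tilde u,m_s}|&\le\kappa\,|\av{u,m_{s-1}}|+O(\Delta_t)\qquad(1\le s<t).
\end{align*}
The second derivative contributes only the term $C_1\alpha_t^2|\rho|$, and this is at most
$c_1\alpha_t^2$ because $|\rho|\le1/K$. Hence
\[
N_{t-1}(\tilde u)\le\kappa N_t(u)+c_1\alpha_t^2+O(\sqrt{\eps_t}+\Delta_t)
\le1-c_1\alpha_t^2+O(\sqrt{\eps_t}+\Delta_t).
\]
Insert this in \eqref{eq:pull} and take the supremum over $u$.
\end{proof}

To deduce \eqref{eq:early}, we show by induction that $r_t\le3C_2\zeta$ for $t\le T$. If this holds
before time $t$, then $\Delta_t\lesssim\zeta$, so $t$ is admissible. By \eqref{eq:small}, both
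$T\sqrt{\eps_T}=\sqrt{T\zeta}$ and $T\sqrt L\,\zeta$ are $o(1)$. The multiplier in \eqref{eq:rec} is
thus at most $1+1/T$ at all times up to $t$, and
$r_t\le(1+1/T)^T\,TC_2\eps_T\le3C_2\zeta$.

\subsubsection{A bound on $\varsigma$ (Proof of Property~\eqref{eq:main-cross})}\label{sec:cross}

Let $g_t=\av{\phi_t}$. These variables are i.i.d.\ $\cN(0,\frac1n)$, and on $\cE$ they satisfy
$|g_t|\lesssim\eps_T$ for $t\le T$. While the signal is weak, they drive an unstable linear
recursion. The following lemma is proved in Appendix~\ref{sec:linear}.

\begin{lemma}\label{lem:linear}
Let $S\le T$ and $\zeta\le A\le T\zeta$. On $\cE$, if $|\alpha_t|\le A$ for all $t\le S$, then
\[
\alpha_{t+1}=\lambda(\alpha_t+g_{t-1})+O\big(\sqrt T\,\zeta A\big)\qquad\text{for all }1\le t\le S.
\]
\end{lemma}

Under the hypotheses of the lemma, iterate this relation $\ell$ times starting at $t$ and divide by
$\lambda^\ell$. Since $\lambda^{-\ell}|\alpha_{t+\ell}|\le A/n$, we obtain a constant $C_3$ with
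\begin{equation}\label{eq:cancel}
|\alpha_t+X_t|\le C_3\sqrt T\,\zeta A/\delta\quad\text{for all }t\le S-\ell,\qquad\text{where }
X_t=\sum_{j=0}^{\ell-1}\lambda^{-j}g_{t-1+j}.
\end{equation}
So the signal can stay small only if the future noise almost cancels its present value.

\paragraph{Stage I: reaching the level $T\zeta$.}
Suppose that $\cE$ holds and $|\alpha_t|\le T\zeta$ for all $t\le202\ell$. By \eqref{eq:cancel} with
$A=T\zeta$, and by \eqref{eq:small},
\[
|\alpha_t|\lesssim\frac{\eps_T}\delta+\frac{T^{3/2}\zeta^2}\delta
=\frac{1+T^{5/2}\zeta}{T\delta}\,\zeta=o(\zeta)\qquad\text{for all }t\le201\ell .
\]
We may therefore use \eqref{eq:cancel} again, with $A=\zeta$ and $S=201\ell$. It shows that all of the
$200$ events
\[
\mathcal B_t=\big\{|\alpha_t+X_t|\le C_3\sqrt T\,\zeta^2/\delta\big\},\qquad
t=1,\ 1+\ell,\ \dots,\ 1+199\ell,
\]
occur. We bound the probability of their intersection without conditioning on $\cE$. By
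Lemma~\ref{lem:couple}, $\alpha_t$ and the events preceding $\mathcal B_t$ in this list are
$\cF_{t-2}$-measurable. The variable $X_t$ is Gaussian and independent of $\cF_{t-2}$, with variance
$\frac1n\sum_{j<\ell}\lambda^{-2j}\gtrsim1/(n\delta)$. Bounding its density by the maximum gives
\[
\mathbb P(\mathcal B_t\mid\cF_{t-2})\lesssim\frac{\sqrt T\,\zeta^2}{\delta}\sqrt{n\delta}
=T^2\zeta\sqrt{L/\delta}\asymp T^{5/2}\zeta=o(n^{-1/20}).
\]
The intersection thus has probability at most $n^{-10}$. Outside it, on $\cE$, there is a time
$t_0\le202\ell$ with $|\alpha_{t_0}|>T\zeta$.

\paragraph{Stage II: geometric growth.}
Suppose in addition that $\varsigma>T$. If $t\le T$ and $|\alpha_t|\ge T\zeta$, then
\eqref{eq:alpha}, \eqref{eq:growth} and \eqref{eq:early} give
\[
|\alpha_{t+1}|\ge(1+2c_\ast\delta)|\alpha_t|-O(\zeta)\ge(1+c_\ast\delta)|\alpha_t|,
\]
because $T\delta\to\infty$. By induction, $|\alpha_{t_0+\ell}|\ge nT\zeta\ge\sqrt n$, which
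contradicts $|\alpha_t|\le\lambda$. Hence $\mathbb P(\cE\cap\{\varsigma>T\})\le n^{-10}$, and
\eqref{eq:main-cross} follows. The rest of the proof is deterministic on $\cE\cap\{\varsigma\le T\}$.

\subsubsection{Controlling $\xi_t$ after the crossing time (Proof of Property~\eqref{eq:main-xi})}
\label{sec:late}

Let $C_4=\max\{3C_2,4C_2/c_1\}$ and $R_t=C_4(\zeta+\eps_t/\delta)$. This increasing sequence has the
order of the right-hand side of \eqref{eq:main-xi}. For $t\le t_{\max}$ we have
$\eps_t\le\sqrt{c\delta^5/L}$, and \eqref{eq:small} gives $\sqrt L\,\zeta=o(T^{-2})=o(\delta^{3/2})$.
Thus
\begin{equation}\label{eq:late-small}
\sqrt{\eps_t}=o(\delta),\qquad \sqrt L\,R_t\le C_4\big(\sqrt c+o(1)\big)\delta^{3/2},\qquad
R_t=o(\delta^{3/2}).
\end{equation}
We show by induction that, for $\varsigma\le t\le t_{\max}+1$,
\begin{equation}\label{eq:late}
|\alpha_t|\ge a\qquad\text{and}\qquad r_s\le R_s\ \text{ for all }s<t .
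\end{equation}
For $t=\varsigma$ this follows from Section~\ref{sec:xi}. Assume it for some $t\le t_{\max}$. Then
$\Delta_t\lesssim R_t\lesssim L^{-1/2}$, so $t$ is admissible. None of the constants so far depends on
$c$. By \eqref{eq:late-small} and $\alpha_t^2\ge\delta/2$, we can therefore fix $c$ so small that the
multiplier in \eqref{eq:rec} is at most $1-c_1\delta/4$. Using also \eqref{eq:alpha} and
\eqref{eq:growth}, we get
\[
r_t\le(1-c_1\delta/4)R_t+C_2\eps_t\le R_t,\qquad
|\alpha_{t+1}|\ge(1+2c_\ast\delta)a-o(\delta^{3/2})\ge a .
\]
This proves \eqref{eq:late}. As $\|\xi_t\|\le(1+K)r_t$, it also proves \eqref{eq:main-xi}.

\subsubsection{Tracking state evolution (Proof of Property~\eqref{eq:main-se})}\label{sec:se}

In logarithmic coordinates, state evolution iterates the map
$J(x)=\log\lambda+\frac12\log h(e^{2x})$. Its derivative is $\tau h'(\tau)/h(\tau)$ at $\tau=e^{2x}$.
By Lemma~\ref{lem:h}, $0<J'\le(1+\delta/8)^{-1}$ on $[\log a,\infty)$.

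Let $\varsigma\le t\le t_{\max}$. Both $|\alpha_t|$ and $\alpha_t^\star$ are at least $a$, by
\eqref{eq:late} and \eqref{eq:growth}. The main term in \eqref{eq:alpha} then has magnitude at least
$a$, while the error is $O(R_t)=o(a)$. Hence
$\log|\alpha_{t+1}|=J(\log|\alpha_t|)+O(R_t/\sqrt\delta)$. The distance
$d_t=\big|\log|\alpha_t|-\log\alpha_t^\star\big|$ therefore satisfies
\[
d_\varsigma=0,\qquad d_{t+1}\le(1+\delta/8)^{-1}d_t+O\big(R_t/\sqrt\delta\big).
\]
Summing a geometric series gives
\[
d_t\lesssim\frac{R_t}{\delta^{3/2}}\asymp\sqrt{\frac{(t+L^3/\delta)L}{n\delta^5}} .
\]
This is $o(1)$ by \eqref{eq:late-small}, so $\alpha_t^2/\alpha_t^{\star2}=1+O(d_t)$. This is
\eqref{eq:main-se}, and Theorem~\ref{thm:main} is proved. \qed

\section{Discussions}

One quantity, $\tau h'(\tau)/h(\tau)$, governs both stability statements in the proof. It is the
slope of state evolution in logarithmic coordinates, and it is the mean square of the derivative of
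the normalized Bayes denoiser. The weighted norm is what lets the second fact control the residual.
The identities \eqref{eq:two} hold for any smooth denoiser, so the same norm may be useful for other
priors.

We have not tried to improve the exponent $1/9$, which enters only through \eqref{eq:small}. Our
constants depend on $\Lambda$, and the argument says nothing about times beyond $t_{\max}$.

\appendix

\section{Proof of auxiliary lemmas}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:h}}

By continuity we may take $\tau>0$. The law of $V$ has density $e^{x-\tau/2}$ with respect to that of
$V_0=\sqrt\tau\,G_0$. By the symmetry of $V_0$,
\[
\E\psi(V)=e^{-\tau/2}\E[\psi(V_0)\cosh V_0]\ \text{ for even }\psi,\qquad
\E\psi(V)=e^{-\tau/2}\E[\psi(V_0)\sinh V_0]\ \text{ for odd }\psi .
\]
Hence $\E\psi(V)=\E[\psi(V)\tanh V]$ for odd $\psi$. The choice $\psi=\tanh$ gives
$h(\tau)=\E\tanh^2V$. The choice $\psi(x)=x$ gives
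$\tau^2=(\E[V\tanh V])^2\le(\tau+\tau^2)h(\tau)$, which is the lower bound on $h$.

Next, $\frac{\mathrm d}{\mathrm d\tau}\E\psi(V)=\E[\psi'(V)+\frac12\psi''(V)]$. Since $\tanh\sech^2$
is odd,
\[
h'(\tau)=\E[(1-\tanh V)\sech^2V]=\E\sech^4V=e^{-\tau/2}\,\E\sech^3(\sqrt\tau\,G_0).
\]
So $0<h'\le1$, which gives $h(\tau)\le\tau$, and $e^{\tau/2}h'(\tau)$ is decreasing. Therefore
\[
h(\tau)=\int_0^\tau h'(s)\,\mathrm ds\ge h'(\tau)\int_0^\tau e^{(\tau-s)/2}\,\mathrm ds
\ge\tau h'(\tau)(1+\tau/4).
\]

\subsection{Proof of Lemma~\ref{lem:couple}}

Since $Wm_t=\sum_{k\le t}\beta_t^kWz_k$, induction shows that $x_{t+1}$, $m_{t+1}$, $z_{t+1}$ and
$\alpha_{t+2}$ are $\cF_t$-measurable. So is $\phi_t$.

We claim that, given $\cF_{t-1}$, the compression of $W$ to the range of $I-P_{t-1}$ is a GOE matrix
on that space, with off-diagonal variance $1/n$. This is clear for $t=1$. Assume it for $t$. By
orthogonal invariance we may use $z_t$ as the first basis vector of that space. Given $\cF_{t-1}$, the
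corner entry $\av{z_t,Wz_t}$, the rest $(I-P_t)Wz_t$ of the first column, and the remaining block are
then independent. The vector $P_{t-1}Wz_t$ is $\cF_{t-1}$-measurable because $W$ is symmetric. Thus
$\cF_t$ reveals nothing about the remaining block, which proves the claim for $t+1$. The same
description shows that, given $\cF_{t-1}$, the coordinates of $\phi_t$ in an $\cF_{t-1}$-measurable
orthonormal basis extending $z_1,\dots,z_t$ are independent $\cN(0,\frac1n)$ variables. In our
normalization this says that $\phi_t\sim\cN(0,I_n)$, independently of $\cF_{t-1}$.

Finally, for $1\le j,k\le t$, the definition \eqref{eq:phi} gives
\[
(I-P_t)(Wz_k-\phi_k)=0,\qquad \av{z_j,Wz_k-\phi_k}=\av{\phi_j,z_k}-W'_{jk}.
\]
By \eqref{eq:amp2} and \eqref{eq:decomp},
$\xi_t=\sum_{k=1}^t\beta_t^k(Wz_k-\phi_k)-\av{\eta_t'(x_t)}m_{t-1}$. The first relation shows that
$P_t\xi_t=\xi_t$, and the second then gives \eqref{eq:xi}.

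\subsection{Proof of Lemma~\ref{lem:conc}}

We use Bernstein's inequality in the following form \citep[Theorem~3.1]{KC22}. If $d\ge2$ and
$Z_1,\dots,Z_n$ are independent and centered with $\E\exp(|Z_i/b|^{2/d})\le2$, then
\[
\mathbb P\Big(\Big|\sum_iZ_i\Big|>C_d\,b\,\big(\sqrt{ns}+s^{d/2}\big)\Big)\le2e^{-s}
\qquad\text{for all }s\ge0 .
\]
For fixed $(\theta,\mu_1,\mu_2,\mu_3)$, the difference in the lemma is the average of $n$ such
variables, with $b=O(1)$.

With probability $1-O(n^{-11})$, every entry of $\phi_0,\dots,\phi_n$ is at most $n$ in magnitude. The
difference is then an $n^{C}$-Lipschitz function of $(\theta,\mu_1,\mu_2,\mu_3)$ for a constant $C$.
These parameters range over a convex set of bounded diameter in dimension $3t+8$, which has an
$n^{-C-1}$-net with at most $e^{C'tL}$ points. Apply the inequality with $s=(C'+12)tL$ and take a
union bound over the net and over $t\le n$. Passing from the net to the whole set costs at most
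$1/n\le\eps_t$.

\subsection{Proof of Lemma~\ref{lem:step}}

From $f_p'(x)=\sech^2(px)$ we get $f_p''=-2p^2f_pf_p'$ and
$\partial f_p'/\partial(p^2)=-xf_pf_p'$. Consequently
\begin{equation}\label{eq:f}
\begin{gathered}
|f_p|\le|x|,\qquad |f_p'|\le1,\qquad |f_p''|\le2\min\{|p|,\,p^2|x|\},\qquad |f_p'''|\lesssim p^2,\\
|\partial f_p'/\partial(p^2)|\le x^2,\qquad |\partial f_p/\partial(p^2)|\le|x|^3 .
\end{gathered}
\end{equation}
Put $\tau=\alpha_t^2$. We have $\|x_t-y_t\|\le\Delta_t$, and $\|y_t\|^2=1+\tau+O(\eps_t)$ on $\cE$. As
$1/n\le\Delta_t$, it follows that $p_t^2=\tau+O(\Delta_t)$, and in particular $p_t\le2\Lambda$.

In $\av{f_{p_t}(x_t)}$ and $\|f_{p_t}(x_t)\|^2$, first replace $x_t$ by $y_t$, then replace the average
by its Gaussian counterpart, and then replace $p_t^2$ by $\tau$. By \eqref{eq:f} and the definition of
$\cE$, each replacement costs $O(\Delta_t)$. The last one also applies to $\E f_{p_t}'(Y_t)^2$. Since
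$f_p=f_{-p}$ and $\alpha_tY_t\sim\cN(\tau,\tau)$, Lemma~\ref{lem:h} gives
\[
\av{f_{p_t}(x_t)}=\alpha_t\frac{h(\tau)}\tau+O(\Delta_t),\qquad
\sigma_t^2=\frac{h(\tau)}\tau+O(\Delta_t),\qquad
\E f_{p_t}'(Y_t)^2=h'(\tau)+O(\Delta_t).
\]
Here $h(\tau)/\tau\in[(1+\Lambda^2)^{-1},1]$. This proves \eqref{eq:p} and, with \eqref{eq:f}, the
bound on the derivatives of $\eta_t$. Dividing the first relation by $\sigma_t$ proves
\eqref{eq:alpha}. Dividing the third by $\sigma_t^2$ and using Lemma~\ref{lem:h} gives
\[
\|\eta_t'(Y_t)\|_{L^2}\le(1+\tau/4)^{-1/2}+O(\Delta_t)\le1-2c_1\tau+O(\Delta_t)
\]
for a small constant $c_1$, as $\tau\le\Lambda^2$. Finally, \eqref{eq:f} gives
$\|\eta_t''(Y_t)\|_{L^2}\lesssim p_t^2=\tau+O(\Delta_t)$, which completes \eqref{eq:at}.

\subsection{Proof of Lemma~\ref{lem:linear}}\label{sec:linear}

All times below are at most $S$. By \eqref{eq:early} we have $\Delta_t\lesssim\zeta$, and by
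\eqref{eq:small} we have $\alpha_t^2\le T^2\zeta^2\le\zeta$. Hence \eqref{eq:p} and Lemma~\ref{lem:h}
give $p_t^2=O(\zeta)$ and $\sigma_t=1+O(\zeta)$. Since $f_p'=1-p^2f_p^2$,
\[
f_p(x)=x-p^2q_p(x),\qquad\text{where }q_p(x)=\int_0^xf_p(s)^2\,\mathrm ds
\ \text{ is odd and }\ 0\le q_p'(x)\le x^2 .
\]
On $\cE$ we have $\av{y_t^6}\lesssim1$, so $\|q_{p_t}(y_t)\|\lesssim1$. Together with
$\|m_t-\eta_t(y_t)\|\lesssim\zeta$, this gives $\|m_t-y_t\|\lesssim\zeta$.

\paragraph{The iterates are nearly orthogonal.}
For $1\le s<t$,
\[
\beta_s\cdot\beta_t=\av{m_s,m_t}=\av{y_s,y_t}+O(\zeta)
=\alpha_s\alpha_t+\beta_{s-1}\cdot\beta_{t-1}+O(\zeta)=\beta_{s-1}\cdot\beta_{t-1}+O(\zeta).
\]
Telescoping down to $\beta_0\cdot\beta_{t-s}=0$ gives $|\av{m_s,m_t}|\lesssim T\zeta$. The Gram matrix
of $m_1,\dots,m_t$ is therefore within $O(T^2\zeta)=o(1)$ of the identity in operator norm, and so
$\|P_tu\|^2\le2\sum_{s\le t}\av{u,m_s}^2$ for every $u$. We use this at time $t-1$, with $u=\one$ and
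with $u=m_t$. Since $0\le\beta_t^t\le1$,
\[
\|P_{t-1}\one\|^2\le2TA^2,\qquad
|\beta_t-e_t|^2=2(1-\beta_t^t)\le2\big(1-(\beta_t^t)^2\big)=2\|P_{t-1}m_t\|^2\lesssim T^3\zeta^2 .
\]

\paragraph{The mean of $x_t$.}
On $\cE$ we have $|\av{\Phi\mu}|\lesssim\eps_T|\mu|$ for all $\mu\in\mathrm{span}\{e_0,\dots,e_T\}$.
Recall that $P_{t-1}\xi_{t-1}=\xi_{t-1}$, and note that $\eps_TT^{3/2}\zeta=\sqrt T\,\zeta^2$. Thus
\begin{equation}\label{eq:mean}
\av{x_t}=\alpha_t+g_{t-1}+\av{\Phi(\beta_{t-1}-e_{t-1})}+\av{P_{t-1}\one,\xi_{t-1}}
=\alpha_t+g_{t-1}+O\big(\sqrt T\,\zeta A\big).
\end{equation}
In particular $\av{x_t}=O(A)$.

\paragraph{The effect of the denoiser.}
Since $q_p$ is odd and $|q_p'(x)|\le x^2$, we have $|\E q_{p_t}(Y_t)|\lesssim|\alpha_t|$. Hence
$\av{q_{p_t}(y_t)}=O(A)$ on $\cE$. The function $p_t^2q_{p_t}(x)=x-f_{p_t}(x)$ has a bounded second
derivative, so a Taylor expansion around $y_t$ gives
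\[
\big|\av{x_t-f_{p_t}(x_t)}\big|\lesssim
p_t^2|\av{q_{p_t}(y_t)}|+p_t^2\,\|y_t^2\|\,\|\xi_{t-1}\|+\|\xi_{t-1}\|^2\lesssim\zeta A .
\]
It follows that $\alpha_{t+1}=\lambda\av{f_{p_t}(x_t)}/\sigma_t=\lambda\av{x_t}+O(\zeta A)$. Combining
this with \eqref{eq:mean} proves the lemma.

\end{document}
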